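\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf The Critical Temperature of GLoMAP on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GLoMAP visualizes data by turning geodesic distances $d$ into affinities $e^{-d/\tau}$ and lowering the temperature $\tau$, so that local detail follows global shape. We determine how far the temperature must fall for $n$ equally spaced points on a circle. Our results concern minimizers of the loss in the plane, with a kernel exponent $b\in(1/2,1]$, which includes the default. For the weak repulsion produced by GLoMAP's mini-batches and $n^{-1/5}\ll\tau\ll1$, there is a sharp transition at
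\[
\tau_c=\frac{\pi}{2b(2b-1)\log n},
\]
with distances in radians. Below $\tau_c$ by any constant factor, the regular polygon is the unique global minimizer for large $n$. Above it by any constant factor, every local minimizer has distortion bounded away from one. Global minimizers have distortion at least of order $\sqrt{\tau\log n}$. At a fixed temperature and any bounded repulsion weight, every global minimizer has length at least of order $\sqrt{\log n}$ times its diameter, and any limit of normalized minimizers is nowhere differentiable.
\end{abstract}

\section{Introduction}
A visualization method is expected to show both the overall shape of a data manifold and its small neighborhoods. \citet{kim} proposed GLoMAP to do both in one optimization. It estimates a geodesic distance $d$ between all pairs, converts it to the affinity $e^{-d/\tau}$, and fits these affinities with a cross-entropy loss while $\tau$ decreases. Its inductive version, iGLoMAP, trains a neural network on the same loss. Their experiments show local detail emerging as $\tau$ falls. Their theorems concern the estimated distance, and the final temperature is chosen by inspection.

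We ask what the loss can deliver when the distance is essentially exact: at which temperatures does the optimal embedding preserve all scales of the data? We answer this for equally spaced points on a circle. These data have a perfect planar picture, the regular polygon, so any defect is caused by the loss.

The obstruction comes from two design choices of GLoMAP. Its affinity has a corner at $d=0$, and its repulsion is weighted by $1-e^{-d/\tau}\approx d/\tau$. Push one point of a smoothly drawn curve sideways. A neighbor at distance $d$ resists through the attraction, with stiffness proportional to $d^{2b-2}$. It assists through the repulsion, with stiffness proportional to $1/d$. The first quantity is integrable along a curve when $b>1/2$, while the second sums to $\log n$. At a fixed temperature, a finely sampled curve therefore buckles. Lowering the temperature postpones the buckling.

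The contributions of this paper are the following. All of them concern planar embeddings of the circle and $1/2<b\le1$.
\begin{itemize}
\item[(1)] In the weak repulsion regime of GLoMAP's sampler, we find the critical temperature with its exact constant. Below it, the nonconvex loss has the regular polygon as its only global minimizer. Above it, no local minimizer has distortion close to one (Theorem~\ref{thm:critical}).
\item[(2)] At any fixed temperature and bounded repulsion weight, we show that minimizers are rough at every scale. Their mean increments at scale $\ell$ reach order $\ell\sqrt{\log(1/\ell)}$ or more, and their limits have no point of differentiability (Theorem~\ref{thm:rough}). A mapper that attains the minimum thus needs a Lipschitz constant that grows with $n$, relative to the size of the picture.
\end{itemize}

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

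\section{Background and Related Work}
\subsection{Global methods}
Isomap \citep{isomap} applies classical multidimensional scaling to geodesic distances. On the circle its coordinates are Fourier modes, and the leading two give a round circle \citep{adams}. With infinitely many coordinates one obtains a snowflake embedding \citep{kroshnin}. That roughness disappears on truncation to a finite dimension, whereas ours occurs in the plane.

\subsection{Local methods}
GLoMAP takes its output kernel and the form of its loss from UMAP \citep{umap}. \citet{damrich} showed that negative sampling greatly weakens the repulsion of UMAP, and the same bookkeeping gives our repulsion weight in Section~\ref{sec:loss}. For t-SNE there are results on cluster separation \citep{arora,linderman}, large-sample limits \citep{auffinger} and critical points \citep{haridas}. \citet{liu} study discontinuities of out-of-sample maps. We know of no earlier published result that identifies a critical temperature for the GLoMAP loss or proves its minimizers rough.

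\subsection{Rings of interacting particles}
The closest mathematical work concerns curves and particle systems. Regular polygons and circles are optimal for many energies that are convex in the squared chord lengths \citep{luko,abrams}. The GLoMAP attraction is concave in the squared length, and we need a different argument. \citet{kolokolnikov} use Fourier modes to test the linear stability of rings of identical particles and find high-frequency instabilities. \citet{balague} relate the dimension of minimizers to the singularity of the repulsion. In our problem the interaction depends on the labels of the particles, and we prove that the linear stability threshold is also the threshold for global optimality.

We borrow three further tools: the nonlocal compactness argument of \citet{bbm}, Lipschitz truncation \citep{acerbi}, and the one-point comparison for planar Coulomb systems, due to Lieb \citep[see][]{rota}.

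\section{Methodology}
\subsection{The global distance}
Let $\T=\mathbb R/2\pi\mathbb Z$, let $\T_n$ be its subgroup of order $n$, and let $|\theta|\in[0,\pi]$ be the arc distance to $0$. GLoMAP's distance $\hat d_{\rm glo}$ is the shortest path distance in the $K$-nearest neighbor graph, after each edge length is divided by the smaller of the local scales at its ends. We assume the following.
\begin{enumerate}
\item[A1.] The data are indexed by $\T_n$. After a change of units, $\hat d_{\rm glo}(x,y)=d_n(x-y)$ for an even function with $\big|d_n(\theta)-|\theta|\big|\le C_0|\theta|/n^2$.
\end{enumerate}

\begin{example}
Take $n$ equally spaced points on a round circle in any Euclidean space, and a fixed even $K$. All local scales are equal, and each edge is a chord whose ratio to its arc is $1-O(K^2/n^2)$. Hence A1 holds. With $K=2$, it also holds for the vertices of any closed equilateral polygon whose nearest neighbors are the adjacent vertices.
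\end{example}

\subsection{The loss and its repulsion weight}\label{sec:loss}
For an embedding $Z:\T_n\to\mathbb R^2$, put $\mu_{xy}=e^{-\hat d_{\rm glo}(x,y)/\tau}$ and $q_{xy}=(1+a|Z(x)-Z(y)|^{2b})^{-1}$. The loss is
\begin{equation}\label{eq:loss}
\mathcal L(Z)=-\sum_{x\ne y}\mu_{xy}\log q_{xy}-\lambda\sum_{x\ne y}(1-\mu_{xy})\log(1-q_{xy}).
\end{equation}
\begin{enumerate}
\item[A2.] We have $a,\lambda,\tau>0$, and $b\in(1/2,1]$ is fixed. The default is $b=0.8951$.
\end{enumerate}
The cost of each pair diverges as its distance tends to $0$ or $\infty$. Thus minimizers exist and are injective. The word minimizer means global minimizer unless we say otherwise.

Two values of $\lambda$ matter. The nominal loss has $\lambda=\lambda_e$, with default $1$. The algorithm uses mini-batches of size $m$, with default $100$. As computed in the proof of Proposition 1 of \citet{kim}, the expected mini-batch loss weights the two sums in \eqref{eq:loss} by $m/n$ and $\lambda_em(m-1)/n^2$. It is therefore proportional to \eqref{eq:loss} with
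\begin{equation}\label{eq:batch}
\lambda=\lambda_e(m-1)/n.
\end{equation}

We measure local and global preservation together by the distortion
\[
\cD(Z)=\max_{x\ne y}\frac{|Z(x)-Z(y)|}{|e^{ix}-e^{iy}|}\Big/\min_{x\ne y}\frac{|Z(x)-Z(y)|}{|e^{ix}-e^{iy}|}.
\]
It equals $1$ exactly when $Z$ is a regular polygon with its vertices in the correct order.

\section{Theoretical Analysis}
\subsection{The critical temperature}
Set
\[
\gamma_*=\frac{\pi}{2b(2b-1)}.
\]

\begin{theorem}\label{thm:critical}
Assume A1 and A2. Let $n\to\infty$ with $\tau\to0$, $n\tau\to\infty$ and $\lambda=o(\tau^5)$.
\begin{enumerate}
\item[(a)] If $\limsup\tau\log n<\gamma_*$, then for all large $n$ the minimizer is unique up to isometries of the plane and has $\cD=1$.
\item[(b)] If $\liminf\tau\log n>\gamma_*$, then every sequence of local minimizers has $\liminf\cD>1$.
\item[(c)] For all large $n$, every minimizer has $\cD\ge c\sqrt{\tau\log n}$, where $c>0$ depends only on $b$ and $C_0$.
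\end{enumerate}
\end{theorem}
\noindent{\bf Proof} See Sections~\ref{sec:low}--\ref{sec:above}.

\medskip
For the weight \eqref{eq:batch} with fixed $m$ and $\lambda_e$, the hypotheses hold whenever $n^{-1/5}\ll\tau\ll1$. Part (b) applies to all local minimizers, so a better initialization or a better optimizer of the same loss cannot avoid it. Part (a) shows that the constant in (b) is best possible.

\begin{remark}
The theorem gives a rate for the progression from global to local structure. Within its regime, temperature $\tau$ allows exact recovery of up to $\exp\{(\gamma_*+o(1))/\tau\}$ points. \citet{kim} normalize the median distance to $3$, which multiplies our units by $6/\pi$. The threshold becomes
\[
\frac{3}{b(2b-1)\log n}\approx\frac{4.24}{\log n}
\]
at the default $b$. For $n=6000$ this is about $0.49$, inside their default schedule from $1$ to $0.1$. This is only the leading asymptotic term. It suggests that on such data the initial temperature is too high and the final one is low enough.
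\end{remark}

\subsection{Fixed temperature and inductive maps}
When the temperature does not decrease with $n$, the defect affects average increments and persists at scales that do not depend on $n$. Define
\[
\Omega_Z(\ell)=\max_{\theta\in\T_n,\ |\theta|\le\ell}\ \frac1n\sum_x|Z(x+\theta)-Z(x)|.
\]

\begin{theorem}\label{thm:rough}
Assume A1 and A2, and fix $\tau>0$ and $\lambda_0>0$. There is $c>0$, depending only on $b,C_0,\tau,\lambda_0$, such that the following hold for large $n$ and any weights $\lambda=\lambda_n\in(0,\lambda_0]$.
\begin{enumerate}
\item[(a)] For every minimizer $Z$ and every positive multiple $\ell\le1$ of $2\pi/n$,
\[
\Omega_Z(\ell)\ge c\,\diam(Z)\,\ell\sqrt{\log(1/\ell)}.
\]
In particular, the closed polygon $Z$ has length at least $c\,\diam(Z)\sqrt{\log n}$.
\item[(b)] Scale minimizers to diameter one and regard them as step functions on $\T$. If a subsequence converges in measure to a map $T$, then $T$ is differentiable at no point of $\T$.
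\end{enumerate}
\end{theorem}
\noindent{\bf Proof} See Section~\ref{sec:rough}.

\medskip
This theorem covers both the nominal and the mini-batch weight. Moving a bounded number of points changes the length by only $O(\diam Z)$, so a few outliers or tears cannot account for (a).

\begin{remark}
Suppose an iGLoMAP network attains the minimum of \eqref{eq:loss} at a fixed temperature. By (a), its Lipschitz constant along the circle is at least of order $\diam(Z)\sqrt{\log n}$, whatever its architecture. By (b), no fixed Lipschitz map is a limit of normalized minimizers.
\end{remark}

\section{Conclusion}
On a circle, the mini-batch GLoMAP objective can preserve global and local structure exactly. The temperature must be lowered to $\gamma_*/\log n$ for this to happen. At a fixed temperature, more data lead to a longer and rougher curve.

Several questions remain. We have not proved upper bounds matching Theorem~\ref{thm:critical}(c) or Theorem~\ref{thm:rough}(a), and Theorem~\ref{thm:rough}(b) does not assert that a limit exists. The results describe the loss and do not show that clipped stochastic gradient descent finds its minimizer. Random samples are not covered. Finally, the harmonic sum behind the transition is particular to curves, so manifolds of higher dimension need a separate analysis.

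\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\bigskip
\noindent{\Large\bf Appendix}

\section{Proofs of Theorems}
\subsection{Notation and three lemmas}
Identify the plane with $\mathbb C$. Put $p=2b\in(1,2]$, $h=2\pi/n$, $e(x)=e^{ix}$ and $\rho(\theta)=|e^{i\theta}-1|\asymp|\theta|$. The symbols $\E_x$, $\PP$ and $\|\cdot\|_p$ refer to the uniform probability measure on $\T_n$ or $\T$. Write
\[
\mu(\theta)=e^{-d_n(\theta)/\tau},\qquad w=1-\mu,\qquad \kappa=\mu+\lambda w .
\]
By A1, $\mu=e^{-|\theta|/\tau}(1+O(h^2/\tau))$ and $w=(1-e^{-|\theta|/\tau})(1+O(h^2))$. Throughout, $n$ is large. The constants $c,C>0$ depend on $b$, $C_0$ and an upper bound for $\lambda$.

Substitute $Z=(\lambda/a)^{1/p}z$ and write $r_{xy}=|z(x)-z(y)|$. Up to a positive factor and an additive constant, the loss is $\E_x\Phi_x(z(x))$, where
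\[
\Phi_x(\zeta)=\frac1n\sum_{y\ne x}\Big[\kappa(x-y)A(|\zeta-z(y)|)-w(x-y)\log|\zeta-z(y)|\Big],
\qquad A(r)=\frac{\log(1+\lambda r^p)}{p\lambda}.
\]
If $z$ is a minimizer, then $z(x)$ minimizes $\Phi_x$ over $\mathbb C$. We have $A(r)\le r^p/p$ and
\begin{equation}\label{eq:A}
A'(r)=\frac{r^{p-1}}{1+\lambda r^p},\qquad A''(r)=r^{p-2}\,\frac{p-1-\lambda r^p}{(1+\lambda r^p)^2}.
\end{equation}
The Hessian of $A(|\zeta|)$ has eigenvalues $A''$ and $A'/r$, so its norm is at most $|\zeta|^{p-2}$. Since $A(r)^{1/p}/r$ decreases, the increasing function $A^{1/p}$ is subadditive. In particular $A(r+r')\le2A(r)+2A(r')$.

\begin{lemma}\label{lem:chain}
Let $10h\le s\le1$ and let $\Delta$ be a pseudometric on $\T_n$. Let $g(x)$ be the average of $\Delta(x,y)/s$ over $s\le|x-y|\le3s$. Then, with $[x,y]$ a shortest arc,
\[
\Delta(x,y)\le Cs\,(g(x)+g(y))+Ch\sum_{t\in[x,y]}g(t).
\]
Consequently $\|\Delta(\cdot,\cdot+\theta)\|_p\le C(|\theta|+s)\|g\|_p$.
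\end{lemma}
\begin{proof}
If $|x-y|\le s$, the two averaging sets share a fixed fraction of their points. Averaging the triangle inequality over these points gives $\Delta(x,y)\le Cs(g(x)+g(y))$. Otherwise divide $[x,y]$ into arcs with lengths between $s/4$ and $s/2$. Choose a point minimizing $g$ in each arc, and apply the first case to consecutive points. The last claim follows from Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:diam}
If $s=\min(\tau,1)\ge10h$, every minimizer satisfies $A(\diam z)\le Cs^{-5}$.
\end{lemma}
\begin{proof}
The cost of a pair is $\mu A+wB$ with $B(r)=p^{-1}\log(\lambda+r^{-p})$. Since $r^p/(1+\lambda r^p)\le pA(r)$,
\[
-\log(1+2A(r))\le wB(r)\le C+\log_+(1/r).
\]
Let $\bar A=\E_{x,y}A(r_{xy})$. Lemma~\ref{lem:chain} for $\Delta=A(r_{xy})^{1/p}$ gives $\bar A\le Cs^{-p-1}\E_{x,y}[\mu A]$. Comparison with the embedding $e$ and Jensen's inequality give $cs^3\bar A-\log(1+2\bar A)\le C$. Hence $\bar A\le Cs^{-4}$.

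Choose $o\in\mathbb C$ with $\E_yA(|z(y)-o|)\le\bar A$, and put $A_x=A(|z(x)-o|)$. The average of $\Phi_x$ over the unit disc about $o$ is at most $C(1+\bar A)$. Therefore
\[
csA_x-\bar A-\log(1+4A_x+4\bar A)\le\Phi_x(z(x))\le C(1+\bar A),
\]
and $A_x\le Cs^{-5}$ for every $x$.
\end{proof}

Fix a smooth radial probability density $\phi$ supported in the unit disc, and put $\phi_r=r^{-2}\phi(\cdot/r)$. Define
\[
k_r(\zeta)=(\log|\cdot|*\phi_r)(\zeta)=\int\log\max(|\zeta|,r|\zeta'|)\,\phi(\zeta')\,d\zeta'.
\]
Direct computation gives
\begin{equation}\label{eq:k}
\begin{gathered}
\log\max(|\zeta|,cr)\le k_r(\zeta)\le\log\max(|\zeta|,r),\qquad 0\le\partial_rk_r(\zeta)\le r^{-1}1_{|\zeta|\le r},\\
|\nabla k_r|\le C/r,\qquad|\nabla^2k_r(\zeta)|\le C(r+|\zeta|)^{-2},\qquad
\partial_r\nabla k_r(\zeta)=-2\pi r^{-3}\phi(\zeta/r)\,\zeta .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:one}
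Let $z$ be a minimizer and put $\sigma_x=\frac1n\sum_{y\ne x}\kappa(x-y)r_{xy}^{p-2}$. For $r>0$ and $|\zeta-z(x)|\le r$,
\[
\frac1n\sum_{y:\,r_{xy}\le r}w(x-y)\le C\sigma_xr^2,\qquad
0\le(\Phi_x*\phi_r)(\zeta)-\Phi_x(z(x))\le C\sigma_xr^2,\qquad
|\nabla(\Phi_x*\phi_r)(\zeta)|\le C\sigma_xr.
\]
\end{lemma}
\begin{proof}
Average over the circle of radius $r$ about $z(x)$. The mean of $A(|\cdot-z(y)|)$ exceeds $A(r_{xy})$ by at most $Cr^2r_{xy}^{p-2}$. This follows from the Hessian bound if $r\le r_{xy}/2$, and from $A(3r)\le(3r)^p$ otherwise. The mean of $\log|\cdot-z(y)|$ is $\log\max(r,r_{xy})$. So the nonnegative function $\Phi_x-\Phi_x(z(x))$ has mean at most
\[
C\sigma_xr^2-\frac1n\sum_{y\ne x}w(x-y)\log_+(r/r_{xy}).
\]
Using this at radius $2r$ gives the first claim. It also shows that the integral of this function over the disc of radius $2r$ is at most $C\sigma_xr^4$. The other claims follow from $|\phi_r|\le Cr^{-2}$ and $|\nabla\phi_r|\le Cr^{-3}$.
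\end{proof}

\subsection{The loss at low temperature}\label{sec:low}
In Sections~\ref{sec:low}--\ref{sec:above} we assume the hypotheses of Theorem~\ref{thm:critical}. Let $\alpha$ and $\beta$ be the probability measures on $\T_n\setminus\{0\}$ proportional to $\kappa\rho^p$ and $w$. We write $\alpha(f)$ for the integral of $f$. The symbol $\E_\alpha$ averages over uniform $x$ and $\theta\sim\alpha$, and likewise for $\beta$. Riemann sums give
\[
\frac1n\sum_\theta w\to1,\qquad\frac1n\sum_\theta\kappa\rho^p\sim\frac{\Gamma(p+1)}\pi\tau^{p+1},\qquad
\frac1n\sum_{\theta\ne0}\kappa\rho^{p-2}\sim\frac{\Gamma(p-1)}\pi\tau^{p-1}.
\]
The term $\lambda w$ contributes only $O(\lambda)$ to the last two sums. Thus $\alpha(|\theta|\le\sqrt\tau)\to1$, and $\alpha$ dominates a constant multiple of the uniform distribution on $\tau\le|\theta|\le3\tau$. Moreover,
\begin{equation}\label{eq:ab}
\alpha(\{\theta\})\le\frac{Ch|\theta|^p}{\tau^{p+1}},\qquad
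\beta(\{\theta\})\le Ch\min\Big(1,\frac{|\theta|}\tau\Big),\qquad
\alpha(\rho^{-2})\sim\frac1{p(p-1)\tau^2}.
\end{equation}

Let $R_0^p=\sum w/\sum\kappa\rho^p\asymp\tau^{-p-1}$. In these three sections we divide the embedding by $R_0$ and again call it $z$. Define
\[
Dz(x,\theta)=\frac{z(x+\theta)-z(x)}{e(x+\theta)-e(x)},\qquad \hat z=\E_x[z(x)\overline{e(x)}].
\]
Then $De=1$, and $\E_xDz(x,\theta)=\hat z$ for every $\theta\neq0$. Up to a positive factor and a constant, the loss is
\[
E(z)=\E_\alpha A_\theta(|Dz|)-\E_\beta\log|Dz|,\qquad
A_\theta(r)=\frac{\log(1+\epsilon_\theta r^p)}{p\epsilon_\theta},\qquad\epsilon_\theta=\lambda R_0^p\rho(\theta)^p.
\]
Here $\epsilon_\theta\to0$ uniformly. For a minimizer, Lemma~\ref{lem:diam} and $\lambda=o(\tau^5)$ also give $\epsilon_\theta|Dz|^p\to0$ uniformly. By \eqref{eq:A}, on $0<r\le\max(2,|Dz|)$,
\begin{equation}\label{eq:power}
A_\theta,\ A_\theta',\ A_\theta''\ \text{ equal $r^p/p$ and its derivatives, up to uniform factors $1+o(1)$.}
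\end{equation}
Every local minimizer is stationary under dilation, which gives
\begin{equation}\label{eq:virial}
\E_\alpha\frac{|Dz|^p}{1+\epsilon_\theta|Dz|^p}=1.
\end{equation}

We next compare the two quadratic forms
\[
Q_\alpha(v)=\E_\alpha\big[(\im Dv)^2+(p-1)(\re Dv)^2\big],\qquad
Q_\beta(v)=\E_\beta\big[(\im Dv)^2-1_{|\theta|>\tau}(\re Dv)^2\big].
\]

\begin{lemma}\label{lem:spectral}
If $\limsup\tau\log n<\gamma_*$, there is $\delta>0$ such that, for large $n$ and all $v:\T_n\to\mathbb C$,
\[
Q_\beta(v)\le(1-\delta)Q_\alpha(v)+|\hat v|^2.
\]
\end{lemma}
\begin{proof}
Write $v=ef$ and take $\theta\in(-\pi,\pi]$. Then
\[
Dv=\frac{f(x+\theta)+f(x)}2+\frac{f(x+\theta)-f(x)}{2i}\cot\frac\theta2 .
\]
Let $F_j$ and $G_j$, for $-n/2<j\le n/2$, be the Fourier coefficients of $\re f$ and $i\im f$. Put $\chi_j=\cos(j\theta/2)$ and $t_j=\sin(j\theta/2)\cot(\theta/2)$. By Parseval's identity,
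\[
\E_x(\im Dv)^2=\sum_j|t_jF_j+\chi_jG_j|^2,\qquad\E_x(\re Dv)^2=\sum_j|\chi_jF_j+t_jG_j|^2 .
\]
The mode $j=0$ contributes at most $|\hat v|^2$ to $Q_\beta$. The modes $\pm j$ contribute equally. It therefore suffices to compare the forms in $(F,G)=(F_j,G_j)$ for $1\le j\le n/2$.

\emph{High modes.} Fej\'er's identity gives $\beta(t_j^2)\le Cj$. Restriction to $\tau\le|\theta|\le3\tau$ gives $\alpha(t_j^2)\ge c\min(j,1/\tau)^2$. For $J\le j\le\tau^{-3/2}$, the ratio $\beta(t_j^2)/\alpha(t_j^2)$ is thus at most $C\max(1/J,\sqrt\tau)$.

For $j\ge\tau^{-3/2}$, use $\rho^pt_j^2=2\rho^{p-2}\cos^2(\theta/2)(1-\cos j\theta)$. The function $e^{-\theta/\tau}\rho^{p-2}\cos^2(\theta/2)$ decreases on $(0,\pi]$. Its Riemann sum against $\cos j\theta$ is $O(j^{1-p})=o(\tau^{p-1})$, by a direct bound on $\theta\le1/j$ and Abel summation on the rest. Hence, uniformly in these $j$,
\[
\alpha(t_j^2)\sim\frac2{p(p-1)\tau^2}.
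\]
On the other hand, $w\le(1+o(1))|\theta|/\tau$ and $\cot^2(\theta/2)\le4/\theta^2$ give
\[
\beta(t_j^2)\le\frac{2+o(1)}{\pi\tau}\sum_{1\le l\le n/2}\frac{1-\cos(jlh)}l\le\frac{2+o(1)}{\pi\tau}(\log n+C).
\]
In the last step, the cosines with $jlh\le1$ are positive, and Abel summation bounds the remaining cosine sum. The ratio is at most $\tau\log n/\gamma_*+o(1)$.

So there is $\delta\in(0,1/4)$ with $\beta(t_j^2)\le(1-2\delta)\alpha(t_j^2)$ for all $j\ge J$, once $J$ and $n$ are large. The $j$th part of $Q_\alpha$ is at least
\[
\alpha(t_j^2)\big(|F|^2+(p-1)|G|^2\big)-4\alpha(t_j^2)^{1/2}|F||G|,
\]
and that of $Q_\beta$ is at most $(\beta(t_j^2)^{1/2}|F|+|G|)^2$. Since $\alpha(t_j^2)\ge cJ^2$ for large $n$, the desired comparison holds for all $j\ge J$ if $J$ is a sufficiently large constant.

\emph{Low modes.} The measures $\alpha$ and $\beta$ converge weakly to the point mass at $0$ and the uniform measure. For fixed $j\ge2$, the $j$th part of $Q_\alpha$ converges to the positive definite form $|jF+G|^2+(p-1)|F+jG|^2$. The function
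\[
t_j^2-\chi_j^2=\frac{\sin((j+1)\theta/2)\sin((j-1)\theta/2)}{\sin^2(\theta/2)}
\]
has mean $j-1$. Hence the $j$th part of $Q_\beta$ converges to
\[
(j-1)(|F|^2-|G|^2)=\frac{|jF+G|^2-|F+jG|^2}{j+1},
\]
which is at most one third of the former limit. For $j=1$ we have $t_1=\chi_1$, and the two parts are $(p+o(1))|F+G|^2$ and $o(1)|F+G|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critical}(a)}
Suppose that along a subsequence there are minimizers $z$ with $\cD\ne1$. Put $\omega(\theta)=1+\tau/|\theta|$. By \eqref{eq:ab} and $\tau\log n=O(1)$,
\begin{equation}\label{eq:omega}
\alpha(\omega^2)+\beta(\omega^2)\le C,\qquad\alpha(\omega^21_{|\theta|\le s\tau})\le Cs^{p-1}\quad(0<s\le1).
\end{equation}

\emph{Step 1: the coarse shape is a circle.} Center $z$ and put $\nu=(\E_\alpha|Dz|^p)^{1/p}$. Lemma~\ref{lem:chain} gives $\|z(\cdot+\theta)-z\|_p\le C\nu(|\theta|+\tau)$. By Jensen's inequality, $\E_\beta\log|Dz|\le\log\nu+C$. Together with \eqref{eq:power} and $E(z)\le E(e)\le1/p$, this keeps $\nu$ in a compact subset of $(0,\infty)$. By the Kolmogorov--Riesz theorem, along a further subsequence $\nu\to\nu_\infty$ and the step functions $z$ converge to some $Y$, in $L^p(\T)$ and almost everywhere.

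For a smooth function $\varphi$, summation by parts gives $\E_x[Dz\,e\,\varphi]\to i\,\E_x[Y\varphi']$, uniformly in $|\theta|\le\sqrt\tau$. By H\"older's inequality, $Y\in W^{1,p}$ and $\|Y'\|_p\le\nu_\infty$. The density of $\beta$ is bounded and tends to $1$ almost everywhere, and $\beta(\log\rho)\to0$. Fatou's lemma, with $\log r\le r$, gives
\[
\limsup\E_\beta\log|Dz|\le I:=\E_{x,y}\log|Y(x)-Y(y)|.
\]

By definition, $e^I$ is at most the logarithmic capacity of $Y(\T)$. A closed curve of length $2\pi L$ has capacity at most $L$, with equality only for a circle traversed once. This is the perimeter--capacity inequality \citep{polya} applied to its convex hull. Therefore
\[
\frac1p\ge\frac{\nu_\infty^p}p-I\ge\frac{\nu_\infty^p}p-\log\|Y'\|_1\ge\frac{\nu_\infty^p}p-\log\nu_\infty\ge\frac1p .
\]
Equality holds throughout. So $\nu_\infty=\|Y'\|_p=\|Y'\|_1=1$, and $Y$ is a unit circle traversed at unit speed. After a rotation and possibly a reflection, we may write
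\[
z=R(e+u),\qquad R>0,\qquad R\to1,\qquad\hat u=0.
\]

\emph{Step 2: comparison with the polygon $Re$.} For $\xi\in\mathbb C$ define
\[
\cA(\xi)=\frac{|1+\xi|^p-1}p-\re\xi,\qquad\cR(\xi)=\log|1+\xi|-\re\xi .
\]
The function $\cA$ is convex, and $\cA(\xi)\asymp\psi(|\xi|)$ with $\psi(t)=\min(t^2,t^p)$. Since $\E_xDu=0$,
\[
S^2:=\E_\alpha\cA(Du)=((\nu/R)^p-1)/p\longrightarrow0.
\]
We have $S>0$ because $\cD\ne1$. The linear terms in $E(z)-E(Re)$ vanish for each $\theta$. Apply \eqref{eq:power} to Taylor's formula with integral remainder, which is valid across the origin because $p>1$. Minimality of $z$ gives
\begin{equation}\label{eq:contradict}
(1-o(1))S^2\le\E_\beta\cR(Du).
\end{equation}
We will show that the right side is at most $(1-\delta+o(1))S^2$.

\emph{Step 3: truncation.} Let $g$ be as in Lemma~\ref{lem:chain} for $\Delta=|u(x)-u(y)|$ and $s=\tau$. Jensen's inequality gives $\E_x\psi(g)\le CS^2$, and hence $\E_xg\le CS$. Let $H$ be a sufficiently large constant times the discrete Hardy--Littlewood maximal function of $g$. Apply the $L^2$ maximal inequality to $g1_{g\le1}$ and the $L^p$ maximal inequality to $g1_{g>1}$. With $H^*=\max(H(x),H(x+\theta))$, this and Lemma~\ref{lem:chain} give
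\begin{equation}\label{eq:H}
\E_x\psi(H)\le CS^2,\qquad|u(x+\theta)-u(x)|\le\min\{(|\theta|+\tau)H^*,\ \tau H^*+CS\}.
\end{equation}
We will use repeatedly that $\E_xf(H^*)\le2\E_xf(H)$ for $f\ge0$.

The sum of $\eta^2\PP(H>\eta)$ over dyadic $\eta\le1$ is at most $CS^2$. The number of dyadic values between $\max(S,\tau)^{2/3}$ and $\max(S,\tau)^{1/3}$ tends to infinity. So one of them satisfies
\begin{equation}\label{eq:eta}
\eta^2\PP(H>\eta)=o(S^2),\qquad\eta\to0,\qquad S/\eta\to0,\qquad\tau\log(1/\eta)\to0.
\end{equation}
Call a pair $(x,\theta)$ \emph{good} if $H^*\le\eta$, and \emph{bad} otherwise. On the nonempty set $\{H\le\eta\}$, the function $u$ is $\eta$-Lipschitz for the metric $|x-y|+\tau1_{x\ne y}$. Extend its real and imaginary parts to obtain a $2\eta$-Lipschitz function $v$ on $\T_n$. Then $Dv=Du$ on good pairs, and for all pairs
\[
|Du|\le C\omega H^*,\qquad|Dv|\le C\omega\min(H^*,\eta).
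\]
By \eqref{eq:omega} and \eqref{eq:eta}, bad pairs contribute $o(S^2)$ in absolute value to $Q_\alpha(v)$ and $Q_\beta(v)$. Comparison with one point of $\{H\le\eta\}$ gives $|u-v|\le CH1_{H>\eta}$. Hence $|\hat v|\le CS^2/\eta=o(S)$.

\emph{Step 4: attraction.} By \eqref{eq:omega}, good pairs with $|\theta|\le\sqrt\eta\,\tau$ contribute $o(S^2)$ to $Q_\alpha(v)$. On the other good pairs, $|Du|\le C\sqrt\eta$. Since $2\cA(\xi)\sim(\im\xi)^2+(p-1)(\re\xi)^2$ as $\xi\to0$,
\begin{equation}\label{eq:att}
\tfrac12Q_\alpha(v)\le(1+o(1))S^2.
\end{equation}

\emph{Step 5: repulsion.} We claim that
\begin{equation}\label{eq:rep}
\E_\beta\cR(Du)\le\tfrac12Q_\beta(v)+o(S^2).
\end{equation}
On good pairs with $|\theta|>\tau$, use $\cR(\xi)=\frac12(\im\xi)^2-\frac12(\re\xi)^2+O(|\xi|^3)$. The total error is $O(\eta S^2)$.

On good pairs with $|\theta|\le\tau$, use the bound $\cR(\xi)\le\frac12(\im\xi)^2+C\min(|\xi|^3,|\xi|)$, valid for all $\xi$. By \eqref{eq:ab}, a value $H=t\le\eta$ contributes an error of at most
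\[
Ch\sum_{0<\theta\le\tau}\frac\theta\tau\min\Big\{\Big(\frac{\tau t}\theta\Big)^3,\frac{\tau t}\theta\Big\}
\le C\int_0^\infty\min\Big(\frac{\tau^2t^3}{\theta^2},t\Big)d\theta\le C\tau t^2 .
\]
The total error is $O(\tau S^2)$.

On bad pairs use $\cR(\xi)\le2\min(|\xi|^2,|\xi|)$, and fix a small $\theta_0>0$.
\begin{itemize}
\item For $|\theta|\le\tau$, a value $H=t>\eta$ contributes at most
\[
C\int_0^\tau\min(\tau t^2/\theta,t)\,d\theta\le C\tau\log(1/\eta)\,\psi(t).
\]
The total is $o(S^2)$ by \eqref{eq:eta}.
\item For $\tau<|\theta|\le\theta_0$, we have $|Du|\le CH^*$, and the total is at most $C\theta_0S^2$.
\item For $|\theta|>\theta_0$, \eqref{eq:H} gives $|Du|\le C(\tau H^*+S)/\theta_0$. The total is at most $C\theta_0^{-2}S^2(\tau+\PP(H>\eta))=o(S^2)$.
\end{itemize}
Letting $n\to\infty$ and then $\theta_0\to0$ proves \eqref{eq:rep}.

Now \eqref{eq:rep}, Lemma~\ref{lem:spectral} and \eqref{eq:att} give $\E_\beta\cR(Du)\le(1-\delta+o(1))S^2$, contradicting \eqref{eq:contradict}. Thus every minimizer is a regular polygon for large $n$. The left side of \eqref{eq:virial} increases strictly with the radius, so the radius is unique.\qed

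\subsection{Proof of Theorem~\ref{thm:critical}(b) and (c)}\label{sec:above}
\emph{Proof of (b).} Suppose local minimizers have $\cD\to1$ along a subsequence. By \eqref{eq:virial}, $|Dz|\to1$ uniformly. A point of the plane is stably determined by its distances to three well-spread points. Hence $z\to e$ uniformly after an isometry, and $\hat z\to1$. It follows that, uniformly in $\theta$,
\[
\E_x|Dz-\hat z|^2=\E_x|Dz|^2-|\hat z|^2\longrightarrow0.
\]

Move the single point $z(x)$ to $z(x)+te(x)$. This changes $Dz(x,\theta)$ by $-t/(e^{i\theta}-1)$. At $t=0$, the second derivative of $A_\theta(|Dz|)$ is at most $(1+o(1))\rho^{-2}$. That of $-\log|Dz|$ is $-\rho^{-2}\re(e^{-i\theta}(Dz)^{-2})$, whose average over $x$ is $-\rho^{-2}(\cos\theta+o(1))$. Reversed pairs give the same terms. Averaging the second-order condition over $x$, and using $1-\cos\theta=\rho^2/2$, we get
\[
(1+o(1))\,\alpha(\rho^{-2})\ge(1-o(1))\,\beta(\rho^{-2})-\tfrac12 .
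\]
The lags $|\theta|\le\tau$ give a harmonic sum, so $\beta(\rho^{-2})\ge(1-o(1))\log(n\tau)/(\pi\tau)$. By \eqref{eq:ab}, $\tau\log(n\tau)\le\gamma_*+o(1)$. Since $\tau\log\tau\to0$, this contradicts the hypothesis.

\medskip
\emph{Proof of (c).} Let $M_+$ and $M_-$ be the maximum and minimum of $|Dz|$, so that $\cD=M_+/M_-$. By \eqref{eq:virial}, $M_+\ge1$ and $M_-\le2$. Express $\Phi_x$ in the rescaled coordinates, where its attraction is $A(R_0|\cdot|)$, and drop the additive constant. Lemma~\ref{lem:one} then holds with
\[
\sigma_x\le M_-^{p-2}\alpha(\rho^{-2})\le CM_-^{p-2}\tau^{-2}.
\]
Take $r=M_+h$ and $\bar\Phi_x=\Phi_x*\phi_r$. Since $M_+^2M_-^{p-2}\le4\cD^2$,
\begin{equation}\label{eq:second}
W:=\E_x\big[\bar\Phi_x(z(x+h))+\bar\Phi_x(z(x-h))-2\bar\Phi_x(z(x))\big]\le C\cD^2h^2/\tau^2 .
\end{equation}

Let $\delta^2$ denote the centered second difference with step $h$. Let $\kappa^\circ$ equal $\kappa$ away from $0$, with $\kappa^\circ(0)=0$. Shifting the index $x$ gives
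\[
W=\frac1n\sum_\theta\big[\delta^2\kappa^\circ(\theta)\,\Xi(\theta)-\delta^2w(\theta)\,\Lambda(\theta)\big].
\]
Here $\Xi(\theta)$ and $\Lambda(\theta)$ are the averages over $x$ of $A(R_0|\cdot|)*\phi_r$ and $k_r$, evaluated at $z(x)-z(x-\theta)$. They satisfy
\[
0\le\Xi(\theta)\le C\cD^2\tau^{-p-1}(|\theta|+h)^p,\qquad\Lambda(\theta)=\log(|\theta|+h)+O(1+\log\cD).
\]

Since $\delta^2w(0)\sim2h/\tau$, the repulsion term at $\theta=0$ is at least $(c\log n-C\cD)h^2/\tau$. All other terms total $O(\cD^2h^2/\tau^2)$, as follows.
\begin{itemize}
\item At $\theta\in\{0,\pm h\}$ we have $\delta^2\kappa^\circ=O(1)$, giving $O(\cD^2(h/\tau)^{p+1})$.
\item At the $O(1)$ lags within $h$ of $\pi$, both second differences are $O(h\tau^{-1}e^{-\pi/\tau})$.
\item Every remaining second difference is $O(h^2\tau^{-2}e^{-|\theta|/\tau})$.
\end{itemize}
Comparison with \eqref{eq:second} gives $\tau\log n\le C\cD^2$.\qed

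\subsection{Proof of Theorem~\ref{thm:rough}}\label{sec:rough}
We return to the normalization $Z=(\lambda/a)^{1/p}z$. Constants may now depend on $\tau$. Since $A$ decreases with $\lambda$, Lemma~\ref{lem:diam} gives $1+\diam z\le r_0$ for a constant $r_0$. Let
\[
w_1(\theta)=\tau^{-1}\operatorname{sign}(\theta)e^{-|\theta|/\tau}\quad(-\pi<\theta<\pi),\qquad w_1(\pi)=0.
\]
This is the derivative of $1-e^{-|\theta|/\tau}$ away from $0$ and $\pi$.

\emph{Step 1: points do not concentrate.} Let $N_x(r)=\frac1n\#\{y\ne x:r_{xy}\le r\}$. We have $w(\theta)\ge c|\theta|$, and any $k$ points $y\neq x$ satisfy $\sum|x-y|\ge hk^2/4$. Lemma~\ref{lem:one} therefore gives $N_x(r)\le C\sigma_x^{1/2}r$. Since $p>1$,
\[
\sigma_x\le C\int r^{p-2}\,dN_x(r)\le C\int_0^1(t\sigma_x^{-1/2})^{p-2}dt\le C\sigma_x^{1-p/2}.
\]
Hence $\sigma_x\le C$, and for all $x$ and $r>0$,
\begin{equation}\label{eq:frost}
\frac1n\sum_{y:\,r_{xy}\le r}|x-y|\le Cr^2,\qquad N_x(r)\le Cr.
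\end{equation}
In particular $\diam z\asymp1$.

\emph{Step 2: a square-root bound.} Define
\[
V_{x,r}(\zeta)=\frac1n\sum_tw_1(x-t)\,k_r(\zeta-z(t)),\qquad P_x(r)=\nabla V_{x,r}(z(x)).
\]
On a smooth curve $P_x(r)$ would grow like $\log(1/r)$. We show that for a minimizer
\begin{equation}\label{eq:P}
|P_x(r)|^2\le C(1+\log(r_0/r))\qquad(0<r\le r_0).
\end{equation}

Let $y\ne x$ satisfy $r_{xy}\le r$, and put $s=|x-y|\ge h$. By Lemma~\ref{lem:one}, both $\Phi_x*\phi_r$ and $\Phi_y*\phi_r$ have gradient $O(r)$ at $z(x)$. The gradients of their attraction parts differ by $O(s)$, since $A$ is uniformly Lipschitz on bounded sets. For the repulsion parts, represent $y-x$ in $[-\pi,\pi]$ and use
\[
\frac1n\sum_t\big|w(y-t)-w(x-t)-(y-x)w_1(x-t)\big|\le Cs^2.
\]
Indeed, the summand is $O(s)$ for the $O(ns)$ points within $s$ of $x$ or $x+\pi$, and is $O(s^2)$ elsewhere. With $|\nabla k_r|\le C/r$, we obtain $s|P_x(r)|\le C(r+s+s^2/r)$, and so
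\[
|P_x(r)|\le C(r/s+s/r).
\]

Thus, when $P_x(r)\ne0$, every such $y$ has either $s\le Cr/|P_x(r)|$ or $s\ge cr|P_x(r)|$. Points of the first kind form a fraction at most $Cr/|P_x(r)|$ of $\T_n$. The first inequality in \eqref{eq:frost} gives the same bound for the second kind. Hence
\[
|P_x(r)|\,N_x(r)\le Cr.
\]
By \eqref{eq:k}, $|P_x'(r)|\le CN_x(r)/r^2$. The derivative of $|P_x(r)|^2$ is therefore at most $C/r$ in absolute value. Integrating from $r_0$, where $|P_x|\le C$, proves \eqref{eq:P}.

\emph{Step 3: proof of (a).} By \eqref{eq:frost}, at least half of the points $x+\theta$ with $0<\theta\le\ell$ are drawn at distance at least $c\ell$ from $z(x)$. So $\Omega_z(\ell)\ge c\ell$, and it suffices to treat $\ell$ below a small constant. Put $L=\log(1/\ell)$. We may assume $\Omega_z(\ell)\le\ell L$. We estimate in two ways the quantity
\begin{equation}\label{eq:U}
U:=\E_x\big[V_{x,\ell}(z(x+\ell))-V_{x,\ell}(z(x))\big]
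=\frac1n\sum_\theta[w_1(\theta-\ell)-w_1(\theta)]\,\Lambda(\theta),
\end{equation}
where now $\Lambda(\theta)=\E_xk_\ell(z(x)-z(x-\theta))$. Note that $-L-C\le\Lambda\le C$.

For $0\le\theta\le\ell$, Jensen's inequality gives $\Lambda(\theta)\le-L+\log(1+L)$. The coefficients of these terms, including the factor $1/n$, are negative and sum to $-\ell/(\pi\tau)+O(\ell^2)$. For $\pi\le\theta\le\pi+\ell$, the coefficients are positive and sum to $e^{-\pi/\tau}\ell/(\pi\tau)+O(\ell^2)$. All other coefficients are $O(\ell/n)$, and $\frac1n\sum_{\theta\ne0}|\Lambda(\theta)|\le C$ by \eqref{eq:frost}. Therefore
\begin{equation}\label{eq:lower}
U\ge\frac\ell{\pi\tau}\big[(1-e^{-\pi/\tau})L-\log(1+L)\big]-C\ell\ge c\,\ell L.
\end{equation}

For the upper bound, fix $x$ and put $s=|z(x+\ell)-z(x)|$ and $r=s+\ell$. At either of these two embedded points, \eqref{eq:k}, \eqref{eq:frost} and $\ell\ge h$ give
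\[
|V_{x,r}-V_{x,\ell}|\le C\int_\ell^r(t+1/n)\,\frac{dt}t\le Cr.
\]
On the segment between them,
\[
|\nabla^2V_{x,r}|\le\frac Cn\sum_y(r+r_{xy})^{-2}\le C/r .
\]
By Taylor's formula and \eqref{eq:P}, the difference in the first expression of \eqref{eq:U} is at most $s|P_x(r)|+Cr\le Cs\sqrt L+C\ell$. Averaging over $x$ gives
\[
U\le C\sqrt L\,\Omega_z(\ell)+C\ell.
\]
With \eqref{eq:lower}, this proves $\Omega_z(\ell)\ge c\,\ell\sqrt L$. The length of the polygon is $n\Omega_z(h)$, so (a) follows.

\emph{Step 4: proof of (b).} Since $\diam z\asymp1$, we may pass to a subsequence and rescale $T$ so that $z\to T$ in measure. Suppose $T$ has derivative $v$ at $x$. By continuity at $x$, there are $x_n\in\T_n$ with $x_n\to x$ and $z(x_n)\to T(x)$. Fatou's lemma in \eqref{eq:frost} gives
\begin{equation}\label{eq:limit}
\int_{|T(y)-T(x)|<r}|x-y|\,dy\le Cr^2 .
\end{equation}
This excludes $v=0$. Bounded convergence in \eqref{eq:P} gives, as $r\to0$,
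\[
P(r):=\frac1{2\pi}\int_\T w_1(x-y)\,\nabla k_r(T(x)-T(y))\,dy=O\big(\sqrt{\log(1/r)}\big).
\]

Put $\zeta_r(s)=(T(x)-T(x-rs))/r$. By \eqref{eq:k},
\[
-rP'(r)=\int_{|s|\le\pi/r}w_1(rs)\,\phi(\zeta_r(s))\,\zeta_r(s)\,ds.
\]
By \eqref{eq:limit}, the region $|s|>M$ contributes $O(1/M)$, uniformly in $r$. On $|s|\le M$ we have $\zeta_r(s)\to vs$ uniformly. Hence
\[
-rP'(r)\longrightarrow\frac v\tau\int_{\mathbb R}|s|\,\phi(vs)\,ds\ne0 .
\]
It follows that $|P(r)|\asymp\log(1/r)$, a contradiction.\qed

\end{document}
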